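# Sparsifying Cayley Graphs on Direct Powers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh, Lee, Mohanty, Putterman, and Zhang, and independently Basu, Kothari, Liu, and Meka (SODA 2026), showed that every finite undirected Cayley graph has a spectral sparsifier on polylogarithmically many of its generators. Their algorithms compute with matrices indexed by the group. On a direct power $G^n$ of a fixed finite group, they take time exponential in $n$, and the better of the two bounds is $O(n^4/\varepsilon^2)$ generators.

Over $\mathbb F_2^n$, code sparsification gives near-linear size in polynomial time. However, Hsieh et al. also showed that linear equations over a non-abelian group need not have polynomial-size sparsifiers. We ask whether the efficient algorithm for Cayley graphs nevertheless extends to every $G$.

We show that it does. For every fixed finite group $G$, a randomized polynomial-time algorithm reduces any weighted undirected Cayley graph on $G^n$, given by its generators, to a $(1\pm\varepsilon)$ spectral sparsifier with $O(n\log^6(n/\varepsilon)/\varepsilon^2)$ generators. Both the time and the size depend polynomially on $|G|$.

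The proof also shows that, for fixed $G$, every subgroup of $G^n$ has diameter $O(n\log^2 n)$ with respect to every generating set.

## 1 Introduction

A graph sparsifier is a small re-weighted subgraph that approximately preserves every cut [BK96] or, more strongly, the Laplacian quadratic form [SS08, BSS09]. A Cayley graph is described by its generators, and this description can be exponentially shorter than its list of vertices. Khanna, Putterman, and Sudan [KPS24] therefore proposed to sparsify Cayley graphs by discarding whole generators.

For an element $g$ of a finite group, let $A_g$ be the permutation matrix given by $(A_gv)(x)=v(xg)$, and put
$$L_g=(I-A_g)^\top(I-A_g)=2I-A_g-A_{g^{-1}}.$$
A list $S$ of group elements with positive weights $w$ defines an undirected Cayley graph, with an edge $\{x,xs\}$ of weight $w_s$ for every vertex $x$ and entry $s$. Its Laplacian is $L=\sum_{s\in S}w_sL_s$.

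**Definition 1.1.** A $(1\pm\varepsilon)$ *spectral sparsifier* of $(S,w)$ is a re-weighted sublist of $S$ whose Laplacian $\widetilde L$ satisfies $(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L$.

On any group of order $N$, Hsieh, Lee, Mohanty, Putterman, and Zhang [HLMPZ26] found sparsifiers with $O(\log^5N/\varepsilon^2)$ generators for polynomially bounded weights. Independently, Basu, Kothari, Liu, and Meka [BKLM26] obtained $O(\log^4N/\varepsilon^2)$. For abelian groups, Basu, Kothari, Meka, and Tudose [BKMT26] improved this to $O(\log N/\varepsilon^2)$. All three algorithms take time $\operatorname{poly}(N)$, so they cannot be run on graphs that are too large to write down.

The situation is better over $\mathbb F_2^n$. There, Laplacian eigenvalues are proportional to the weights of codewords in a linear code, and $\widetilde O(n/\varepsilon^2)$ generators can be selected in time $\operatorname{poly}(n,|S|,1/\varepsilon)$ [KPS24, KPS25]. One might hope to replace $\mathbb F_2$ by any fixed group $G$. But [HLMPZ26] showed that the corresponding code sparsifiers must have superpolynomial size already for the dihedral group $D_3$ of order six, because commutators can simulate AND gates. This leaves a question about the Cayley graphs themselves:

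> *For every fixed finite group $G$, can a Cayley graph on $G^n$ be sparsified to nearly $n$ generators in time polynomial in its description?*

### 1.1 Our Results

Throughout, $G$ is a group of order $q\ge2$ given by its multiplication table, and $n\ge2$. Elements of $G^n$ are given as $n$-tuples, and weights are rational. Polynomial time means polynomial in the length of this input. We write $\log$ for the base-two logarithm, and all constants in $q^{O(1)}$ are absolute.

Our main result answers the question positively.

**Theorem 1.2.** *There is a randomized polynomial-time algorithm which, given a list $S$ in $G^n$ with arbitrary positive weights and $\varepsilon\in(0,1)$, returns with probability at least $1-1/n$ a $(1\pm\varepsilon)$ spectral sparsifier with at most*
$$q^{O(1)}\cdot\frac{n\,\log^4 n\,\log^2(n/\varepsilon)}{\varepsilon^2}$$
*generators. If $G$ is solvable, $\log^4n$ can be replaced by $\log^2n$.*

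The dependence on $n$ is optimal up to logarithms. A list of $n$ non-identity elements, each supported on its own coordinate, cannot lose any entry.

**Remark 1.3 (Other actions and directed graphs).** Every irreducible representation occurs in the regular representation. The same sublist therefore approximates $\sum_sw_s(2I-\pi(s)-\pi(s)^*)$ for every unitary representation $\pi$ of $G^n$. This covers all Schreier graphs of $G^n$. It also covers $n$-qubit Hamiltonians with terms $2I-U-U^*$, where each $U$ is a tensor product of gates from a fixed finite subgroup of $\mathrm U(2)$. Pauli Hamiltonians were treated in [BBP26].

The theorem also gives cut sparsifiers of the same size for directed Cayley graphs on $G^n$. As observed in [HLMPZ26], a generator sends as many arcs into a set $W$ as out of it, so the directed cut value is $\frac12\mathbf 1_W^\top L\mathbf 1_W$.

The algorithm rests on a structural statement about subgroups of $G^n$. Words in a list $B$ may use its entries and their inverses. A *transversal* is a complete set of coset representatives.

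**Theorem 1.4.** *There is a bound $\ell=q^{O(1)}\log^2n$ with the following property. For every list $B$ in $G^n$, the group $\Gamma=\langle B\rangle$ has a subnormal series*
$$1=H_0\lhd H_1\lhd\dots\lhd H_d=\Gamma,\qquad 2\le[H_i:H_{i-1}]\le q,$$
*in which each $H_i/H_{i-1}$ has a transversal $T_i$ consisting of words of length at most $\ell$ in $B$. The series and the words can be found in deterministic polynomial time. If $G$ is solvable, one can take $\ell=q^{O(1)}\log n$.*

**Corollary 1.5.** *Let $1\neq\Gamma=\langle B\rangle\le G^n$.*

1. *Every element of $\Gamma$ is a word of length at most $q^{O(1)}n\log^2n$ in $B$.*
2. *There is a distribution $\mu$ on $B$ such that the rate-one continuous-time walk with steps $b^{\pm1}$, for $b\sim\mu$ and a uniform sign, is pointwise within a factor $1\pm1/n$ of uniform on $\Gamma$ after time $q^{O(1)}n\log^5n$.*

*Both the word and the distribution can be computed in polynomial time.*

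For fixed $G$, Karimi [Kar17] conjectured that the diameter of $G^n$ is linear in $n$. The earlier bounds we know for general classes of groups are $O(n^3)$ for non-abelian simple $G$ [BS92], and $O(n^2)$ for solvable $G$ and $n^{O(1)}$ for arbitrary $G$ [EMST26].

Finally, we show why the method for $\mathbb F_2^n$ does not carry over. In that group, a spectral sparsifier is exactly a re-weighted sublist that approximately preserves the weight outside every subgroup of index two. For non-abelian $G$, even using all subgroups is not enough.

**Proposition 1.6.** *Let $n\ge4$ be a power of two. There is a weighted list in $D_3^n$ with an entry whose deletion preserves the weight outside every subgroup within a factor $1\pm n^{-1/2}$, but shrinks some cut by a factor $1+\sqrt n$.*

**Related work.** Short transversals along a subgroup chain are a standard device for permutation groups [FHL80]. The closest precedents for Section 2 are two lemmas of Eberhard, Maini, Sabatini, and Tracey [EMST26, Lemmas 3.1 and 5.2], which build on arguments of Milnor and Wilson. On $G^n$ those lemmas give words of length polynomial in $n$. We prove polylogarithmic counterparts and then descend the derived series as they do. The balanced commutator tree is the one used by Barrington [Bar89].

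Packing certificates and then halving the remaining graph follows [NI92, Kou14]. Comparing Laplacians along words is the method of [DS93]. The obstacle of exponentially large dimension also arises for quantum cut Hamiltonians, where [BBKP26] overcomes it using inequalities specific to transpositions.

### 1.2 Technical Overview

The algorithm of [HLMPZ26] samples each generator according to its importance $\max_v w_sv^\top L_sv/v^\top Lv$. This presents two difficulties on $G^n$. Computing an importance is an eigenvalue problem of dimension $q^n$. Moreover, the matrix Chernoff bound loses the logarithm of that dimension, so even exact importances would only give a bound quadratic in $n$.

**Replacing importances by mixing.** We handle both difficulties with one kind of certificate. A *mixer* for a subgroup $\Gamma$ is an operator whose nontrivial eigenvalues on $\mathbb R^\Gamma$ satisfy $\sum e^{-\lambda}\le\eta$, for a small $\eta$. This sum plays the role of a bound on the number of small cuts or light codewords, and it takes the place of the dimension in matrix concentration.

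The Golden–Thompson inequality shows that the transversals of a subnormal series give a mixer. By Theorem 1.4, this mixer is dominated by a weighting of the original generators of total weight $\widetilde O(n)$, for fixed $G$.

**Halving the list.** We fractionally pack $k$ such weightings into $S$, which exhausts only $\widetilde O(kn)$ generators. The remaining generators lie in all the subgroups that were certified. These subgroups may differ, but we show that a mixer restricts to any subgroup at a constant loss. We can then delete a random half of the remaining generators, with error $O(1/\sqrt k)$.

**Finding short words.** Among any $q+1$ elements of $G^n$, two agree on a $q^{-2}$ fraction of the coordinates. Taking their quotient shrinks a support geometrically, so this step can be repeated only $O(q^2\log n)$ times. We use it in two ways. First, it shows that normal closures require conjugation only by words of logarithmic length. Second, it gives logarithmically many tests whose AND isolates a small part of the group. The commutator gadget that obstructs code sparsification then evaluates this AND with a short word.

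## 2 Short Words in Direct Powers

In this section we prove Theorem 1.4. Fix $\Gamma=\langle B\rangle\le G^n$. Write $|g|$ for word length in $B$, write $x^g=g^{-1}xg$, and let $\operatorname{supp}(x)$ be the set of non-identity coordinates of $x$. Here and later, put
$$r=n\lceil\log q\rceil.$$
Every strictly increasing chain of subgroups of $G^n$ has at most $r$ steps.

We begin with a form of the Plotkin bound.

**Observation 2.1.** *In a product of groups of order at most $q$, any $q+1$ elements include two that agree on at least a $q^{-2}$ fraction of the coordinates.*

Indeed, some pair agrees in each coordinate, and there are $\binom{q+1}2\le q^2$ pairs.

### 2.1 Generating Normal Closures

**Lemma 2.2.** *Let $R=q(\lceil q^2\ln n\rceil+1)$. For every $x\in\Gamma$, the normal closure of $x$ in $\Gamma$ is generated by the conjugates $x^g$ with $|g|\le R$.*

*Proof.* Let $X_j=\langle x^g:|g|\le j\rangle$, and let $K$ be the largest normal subgroup of $\Gamma$ contained in $X_R$. It suffices to show that $x\in K$. Suppose otherwise. For $0\le a\le R/q$, we construct elements
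$$y_a\in X_{aq}\setminus K\qquad\text{with}\qquad|\operatorname{supp}(y_a)|\le(1-q^{-2})^an,$$
starting from $y_0=x$.

Let $y=y_a$, where $a<R/q$. Explore $\Gamma$ from the identity using the moves
$$z\mapsto zy,\qquad z\mapsto z^b\quad(b\in B\cup B^{-1}).$$
Every element reached in at most $q$ moves lies in $X_{(a+1)q}$ and is supported within $\operatorname{supp}(y)$.

The moves are well defined on $\Gamma/K$. The set of reachable cosets is closed under conjugation and under multiplication by $y$, and hence under multiplication by every conjugate of $y$. It is therefore the normal closure $N/K$ of $yK$. Until all of $N/K$ has been reached, each additional move reaches at least one new coset.

If $|N/K|\le q$, then every coset is reached within $q$ moves. This gives $K<N\le X_R$, contrary to the choice of $K$. Thus $q$ moves reach elements of $q+1$ different cosets. By Observation 2.1, two of these elements $z,z'$ agree on at least a $q^{-2}$ fraction of $\operatorname{supp}(y)$. We take $y_{a+1}=z^{-1}z'$.

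At $a=R/q$, the bound on the support is less than one. Hence $y_a=1\in K$, a contradiction. ∎

### 2.2 Isolating Non-abelian Factors

Call a nontrivial finite group *prime* if it has a unique minimal normal subgroup and that subgroup is non-abelian. For any $u,v\ne1$ in a prime group, there is a $g$ with $[u,v^g]\ne1$. Otherwise the normal closure of $v$ and its centralizer would be two nontrivial normal subgroups that commute. Both would contain the minimal normal subgroup, making it abelian.

**Lemma 2.3.** *Let $\varphi_1,\dots,\varphi_k$, with $k\ge1$, be homomorphisms from $\Gamma$ onto prime groups of order at most $q$, and let $\varphi=(\varphi_1,\dots,\varphi_k)$. There is an $x\in\Gamma$ of length $O(q^5\log^2(2k))$ such that $\varphi(x)\ne1$ and the normal closure of $\varphi(x)$ in $\varphi(\Gamma)$ has order at most $q$.*

*Proof.* We first choose a few short words to serve as tests, and then combine them.

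**Choosing the tests.** Start with $J=[k]$, and write $\varphi_J=(\varphi_i)_{i\in J}$. If $|\varphi_J(\Gamma)|>q$, breadth-first search finds $q+1$ words of length at most $q$ with distinct images under $\varphi_J$. By Observation 2.1, the quotient $u$ of some two of them is trivial in at least a $q^{-2}$ fraction of the coordinates in $J$, but not in all of them. Record $u$, replace $J$ by $\{i\in J:\varphi_i(u)\ne1\}$, and repeat.

The set $J$ stays nonempty, so the process stops after $p\le q^2\ln k$ steps with $|\varphi_J(\Gamma)|\le q$. If $p=0$, any generator with nontrivial image serves as $x$. Otherwise we have $p$ recorded words of length at most $2q$. All of them are nontrivial at every index in $J$, and at each index outside $J$ at least one of them is trivial.

**Taking their AND.** Fix $i\in J$. Given words $u,v$ that are nontrivial under $\varphi_i$, choose $g$ with $\varphi_i([u,v^g])\ne1$. Since $|\varphi_i(\Gamma)|\le q$, we can take $|g|\le q$. This commutator has length at most $2|u|+2|v|+4q$, and it is trivial wherever $u$ or $v$ is.

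Combine the recorded words in this way along a binary tree of depth $\lceil\log p\rceil$. The resulting word $x$ has length $O(qp^2)$, is nontrivial at $i$, and is trivial outside $J$. The normal closure of $\varphi(x)$ is then also trivial outside $J$, so it embeds in $\varphi_J(\Gamma)$. ∎

### 2.3 Building the Series

We need one standard fact, whose proof we recall.

**Claim 2.4.** *If $K\lhd V\le G^n$ and $V/K$ is solvable, then $V/K$ has derived length at most $\log q$.*

*Proof.* Choose $E\le V$ minimal subject to $EK=V$. By minimality, $E\cap K$ lies in every maximal subgroup of $E$. It thus lies in the Frattini subgroup, which is nilpotent. Hence $E$ is solvable. Each coordinate projection of $E$ is a solvable group of order at most $q$, and so has derived length at most $\log q$. The same bound follows for $E$ and for its quotient $V/K$. ∎

*Proof of Theorem 1.4.* Given a proper normal subgroup $K$ of $\Gamma$, we find a strictly larger normal subgroup $N$ and a series of the required kind from $K$ to $N$. Starting from $K=1$ and repeating proves the theorem. Every repetition builds its words afresh from $B$, so lengths do not accumulate.

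**Choosing $N$.** Let $\Gamma^{[c]}$ consist of the elements of $\Gamma$ that are trivial in the first $c$ coordinates. The factor $\Gamma^{[c-1]}/\Gamma^{[c]}$ embeds in $G$ through coordinate $c$. An element of $\Gamma$ acts on this factor by conjugation through its own $c$-th coordinate. Thus the subgroups $K\Gamma^{[c]}$ form a normal series between $K$ and $\Gamma$ in which each factor has order at most $q$, and $\Gamma$ induces at most $q$ automorphisms on each factor.

Refine this to a chief series, that is, a maximal chain of normal subgroups between $K$ and $\Gamma$. Both bounds persist. Let $\varphi_1,\dots,\varphi_k$, with $k\le r$, be the conjugation actions on its non-abelian factors, and let $\varphi$ be their product.

A non-abelian chief factor has trivial center. Its inner automorphisms therefore form a non-abelian minimal normal subgroup of $\varphi_i(\Gamma)$ with trivial centralizer. It follows that $\varphi_i(\Gamma)$ is prime. Also $K\le\ker\varphi$, and $(\ker\varphi)/K$ is solvable. To see the latter, intersect the chief series with $\ker\varphi$. What remains of each non-abelian factor lies in its center, and so is trivial.

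If $k=0$, let $x$ be any generator outside $K$. Otherwise take $x$ from Lemma 2.3. Let $N$ be the product of $K$ and the normal closure of $x$, and put $V=N\cap\ker\varphi$. Then $N>K$, the index $[N:V]$ is at most $q$, and $V/K$ is solvable.

**From $V$ to $N$.** By Lemma 2.2, $N$ is generated modulo $K$ by words of length at most $\ell_1=|x|+2R$. Hence $N/V$ has a transversal of words of length at most $(q-1)\ell_1$. By Schreier's lemma, $V$ is generated modulo $K$ by words of length at most $2q\ell_1$.

**From $K$ to $V$.** Put $V_0=V$ and $V_{a+1}=[V_a,V_a]K$. These subgroups are normal in $\Gamma$, and by Claim 2.4 they reach $K$ within $\log q$ steps.

Suppose $V_a$ is generated modulo $K$ by words of length at most $\lambda$. Then $V_{a+1}/K$ is the normal closure in $\Gamma/K$ of their pairwise commutators. By Lemma 2.2, it is generated by words of length at most $4\lambda+2R$. Consequently every $V_a$ is generated modulo $K$ by words of length at most $q^2(2q\ell_1+R)$.

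The quotient $V_a/V_{a+1}$ is abelian, and $y^q=1$ for all $y\in G^n$. Adjoining its generators one at a time gives a subnormal series with cyclic factors of order at most $q$. Powers of the adjoined generator form a transversal. After discarding trivial factors, we obtain the required series, with words of length at most
$$q^3(2q\ell_1+R)\le q^{O(1)}\log^2n.$$
If $G$ is solvable, then $k=0$ and $|x|=1$ in every repetition, and the bound is $q^{O(1)}\log n$.

**Running time.** The group $G^n$ acts faithfully on $nq$ points. Membership, orders, normal closures, and the pointwise stabilizers $\Gamma^{[c]}$ can therefore be computed in deterministic polynomial time [FHL80]. A factor of order at most $q$ can be listed using membership tests. We refine it by repeatedly choosing a nontrivial coset with smallest normal closure. The maps $\varphi_i$ can be evaluated on the listed cosets, so the searches in Lemma 2.3 take polynomial time.

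To apply Lemma 2.2, perform $R$ rounds in which all conjugates of the current words by $B\cup B^{-1}$ are appended to the list. Whenever we form a generating list, we discard each word that lies in the subgroup generated by $K$ and the earlier words. This keeps at most $r$ words and does not change the generated subgroup modulo $K$. Finally, there are at most $r$ successive choices of $K$. ∎

Membership tests express any element of $\Gamma$ as $t_d\cdots t_1$ with $t_i\in T_i$. This is a word of length at most $r\ell$, which proves the first part of Corollary 1.5.

## 3 Cayley Graph Sparsification

We now turn short words into a sparsification algorithm. The matrices in this section appear only in the analysis.

For $\Gamma\le G^n$, let $\mathcal A(\Gamma)$ be the real span of $\{A_g:g\in\Gamma\}$. A matrix $X=\sum_{g\in\Gamma}x(g)A_g$ is block diagonal, with one identical block for each left coset of $\Gamma$. Inequalities between such matrices can therefore be checked on $\mathbb R^\Gamma$. We write
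$$\operatorname{tr}_\Gamma X=|\Gamma|\,x(1),\qquad P_\Gamma=\frac1{|\Gamma|}\sum_{g\in\Gamma}A_g$$
for the trace of one block and for the projection onto vectors that are constant on each block. A function of a symmetric matrix in $\mathcal A(\Gamma)$ again belongs to $\mathcal A(\Gamma)$.

We use the following facts about real symmetric matrices. The first three can be found in [Bha97, Tro15]. The last is a consequence of Lieb's concavity theorem, obtained by iterating [Tro15, Corollary 3.4.2].

- The function $X\mapsto\operatorname{tr}e^X$ is convex, and monotone with respect to $\preceq$.
- The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- If $0\prec X\preceq Y$, then $\ln X\preceq\ln Y$.
- For a fixed $Y$ and independent bounded random $X_i$,
$$\mathbb E\operatorname{tr}\exp\Big(Y+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(Y+\sum_i\ln\mathbb Ee^{X_i}\Big).\tag{1}$$

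Also, if $g=b_1^{\pm1}\cdots b_l^{\pm1}$, then $\|v-A_gv\|\le\sum_a\|v-A_{b_a}v\|$. By Cauchy–Schwarz,
$$L_g\preceq l\sum_{a=1}^lL_{b_a}.\tag{2}$$

**Definition 3.1 (Mixer).** Let $0<\eta\le1/3$. An *$\eta$-mixer for $\Gamma$* is a symmetric matrix $M\in\mathcal A(\Gamma)$ with
$$MP_\Gamma=0\qquad\text{and}\qquad\operatorname{tr}_\Gamma e^{-M}\le1+\eta.$$

The constant vector contributes $1$ to this trace. All other eigenvalues of $M$ on $\mathbb R^\Gamma$ are therefore at least $\ln(1/\eta)\ge1$, which gives
$$M\succeq I-P_\Gamma.\tag{3}$$
By convexity, a weighted average of $\eta$-mixers for the same group is again an $\eta$-mixer.

### 3.1 Constructing Mixers

**Lemma 3.2.** *Let $1=H_0\lhd\dots\lhd H_d=\Gamma$, with $d\le r$ and all indices at most $q$. Let $T_i$ be any transversal of $H_i/H_{i-1}$. If $\tau\ge\ln(2qr/\eta)$, then*
$$M=\tau\sum_{i=1}^dD_i,\qquad\text{where}\quad D_i=\frac1{2|T_i|}\sum_{t\in T_i}L_t,$$
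*is an $\eta$-mixer for $\Gamma$.*

*Proof.* Clearly $MP_\Gamma=0$. Write
$$e^{-\tau(D_1+\dots+D_i)}=\sum_{g\in H_i}p_i(g)A_g,\qquad e^{-\tau D_i}=\sum_{g\in H_i}\kappa_i(g)A_g.$$
The first matrix is positive semidefinite with constant diagonal, so $p_i(g)\le p_i(1)$.

The function $\kappa_i$ is the law of a product of $\operatorname{Poisson}(\tau)$ many independent steps $t^{\pm1}$, with $t\in T_i$ and the sign uniform. Each step is uniform in the quotient $H_i/H_{i-1}$. Hence
$$\kappa_i(H_{i-1})=e^{-\tau}+\frac{1-e^{-\tau}}{|T_i|}\le\frac{1+qe^{-\tau}}{|T_i|}.$$
By the Golden–Thompson inequality,
$$p_i(1)\le\sum_{g\in H_{i-1}}p_{i-1}(g)\kappa_i(g^{-1})\le p_{i-1}(1)\,\kappa_i(H_{i-1}).$$
Since $p_0(1)=1$ and $\prod_i|T_i|=|\Gamma|$, we conclude that
$$\operatorname{tr}_\Gamma e^{-M}=|\Gamma|\,p_d(1)\le(1+qe^{-\tau})^r\le e^{\eta/2}\le1+\eta.\qquad∎$$

*Proof of Corollary 1.5, part 2.* Apply Lemma 3.2 to the series of Theorem 1.4, with $\eta=1/(2n)$ and $\tau=\lceil\ln(2qr/\eta)\rceil$. Expanding the words by (2) gives $M\preceq L'=\sum_bc_bL_b$, with computable $c_b\ge0$ and $2\sum_bc_b\le\tau r\ell^2$.

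Take $\mu$ proportional to $c$. Then $e^{-L'}$ is the transition matrix of the walk at time $2\sum_bc_b$. On $\mathbb R^\Gamma$, the matrix $e^{-L'}-P_\Gamma$ is positive semidefinite, has constant diagonal, and has trace at most $\eta$. All its entries are thus at most $\eta/|\Gamma|$ in absolute value. The same argument applies at every later time. ∎

### 3.2 Restricting Mixers and Sampling

The generators that we sample will lie in a subgroup of the group for which we have a mixer, and this subgroup need not be normal. The next lemma handles this. It plays the role of the bound on projections of cuts in [FHHP11], and its first step is the Pimsner–Popa inequality [PP86] for group algebras.

**Lemma 3.3.** *If $M$ is an $\eta$-mixer for $\Gamma$ and $H\le\Gamma$, then there is an $\eta$-mixer $M'$ for $H$ with $M'\preceq2M$.*

*Proof.* Write $X=e^{-M}=\sum_{g\in\Gamma}x(g)A_g$, and set
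$$Q=[\Gamma:H]\sum_{g\in H}x(g)A_g.$$
Decompose $v\in\mathbb R^\Gamma$ into its restrictions $v_C$ to the left cosets $C$ of $H$. The $(y,z)$ entry of $X$ is $x(y^{-1}z)$, so Cauchy–Schwarz gives
$$v^\top Xv=\Big\|\sum_CX^{1/2}v_C\Big\|^2\le[\Gamma:H]\sum_Cv_C^\top Xv_C=v^\top Qv.$$
Thus $0\prec X\preceq Q$, and hence $-\ln Q\preceq M$. Moreover, $\operatorname{tr}_HQ=\operatorname{tr}_\Gamma X\le1+\eta$.

We have $QP_H=\beta P_H$ for a scalar $\beta$. Testing $X\preceq Q$ on the constant vector gives $\beta\ge1$, and the trace bound gives $\beta\le1+\eta$. Define
$$M'=-\ln Q+(\ln\beta)P_H.$$
Then $M'P_H=0$ and $\operatorname{tr}_He^{-M'}=1+\operatorname{tr}_HQ-\beta\le1+\eta$. So $M'$ is an $\eta$-mixer for $H$, and $M'\preceq M+\eta I$.

Both $M$ and $M'$ vanish on the range of $P_\Gamma$. Multiplying the last inequality on both sides by $I-P_\Gamma$ and using (3), we obtain
$$M'\preceq M+\eta(I-P_\Gamma)\preceq2M.\qquad∎$$

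Given a mixer, matrix concentration no longer depends on the dimension.

**Lemma 3.4.** *Let $M$ be an $\eta$-mixer for $H$. Let $s_i\in H$ and $a_i\in[0,1]$, and let $\xi_i$ be independent uniform signs. For each $\theta>0$, with probability at least $1-2\eta$,*
$$\pm\sum_i\xi_ia_iL_{s_i}\preceq2\theta\sum_ia_iL_{s_i}+\frac M\theta.$$

*Proof.* Put $Z_i=a_iL_{s_i}$. All the matrices involved vanish on the constant vector of $\mathbb R^H$. We work on its orthogonal complement, where $\operatorname{tr}e^{-M}\le\eta$.

Since $0\preceq Z_i\preceq4I$,
$$\ln\mathbb Ee^{\theta\xi_iZ_i}=\ln\cosh(\theta Z_i)\preceq\tfrac12\theta^2Z_i^2\preceq2\theta^2Z_i.$$
By (1),
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_i\xi_iZ_i-2\theta^2\sum_iZ_i-M\Big)\le\operatorname{tr}e^{-M}\le\eta.$$
If the matrix in the exponent has a positive eigenvalue, its exponential has trace greater than one. By Markov's inequality, this happens with probability at most $\eta$. The same argument applies to $-\xi$. ∎

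### 3.3 Certificates for Arbitrary Weights

An entry $s$ has *level* $j\in\mathbb Z$ if $2^j\le w_s<2^{j+1}$. We need a mixer for each level, and the total cost must stay near-linear however many levels there are. For a list size $m\ge1$, set
$$\eta=(mn)^{-3},\quad\tau=\lceil\ln(2qr/\eta)\rceil,\quad h=\lceil\log(mr^3)\rceil,\quad\Lambda(m)=\tau\ell^2(hr+1).$$

**Lemma 3.5.** *Let $(S',w)$ be a list of at most $m$ entries in $G^n$, and let $\Gamma_j=\langle s\in S':w_s\ge2^j\rangle$. In polynomial time one can compute charges $c_s\ge0$, with $\sum_sc_s\le\Lambda(m)$, such that*
$$\sum_j2^jM_j\preceq\sum_{s\in S'}c_sw_sL_s$$
*for some $\eta$-mixers $M_j$ for $\Gamma_j$. Here $j$ ranges over the levels that occur in $S'$.*

*Proof.* Fix such a level $j$. Apply Theorem 1.4 to the entries of weight at least $2^j$, obtaining a series $(H_i)$ for $\Gamma_j$. Let $F=\Gamma_{j+h}$, and call the $i$-th factor *covered* if $(F\cap H_i)H_{i-1}=H_i$. We have
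$$|F|=\prod_i\big|(F\cap H_i)H_{i-1}/H_{i-1}\big|.$$
An uncovered factor contributes at most half of $|H_i/H_{i-1}|$ to this product. So at most $\log[\Gamma_j:\Gamma_{j+h}]$ factors are uncovered.

For an uncovered factor, keep its transversal of words of length at most $\ell$. For a covered factor, choose a transversal inside $F\cap H_i$. These intersections can be computed by descending the series with Schreier's lemma, since each index is at most $q$. By the last paragraph of Section 2, applied to $F$, we can write the new representatives as words of length at most $r\ell$ in the entries of weight at least $2^{j+h}$.

Let $M_j$ be the mixer that Lemma 3.2 gives for these transversals, and expand $2^jM_j$ using (2). For a letter $s$ from an uncovered factor, use $2^jL_s\preceq w_sL_s$. For a letter from a covered factor, use $2^jL_s\preceq2^{-h}w_sL_s$. Let $c_s$ be the resulting coefficient of $w_sL_s$, summed over all levels. The required matrix inequality holds by construction.

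An uncovered factor contributes at most $\tau\ell^2$ to $\sum_sc_s$. The total number of uncovered factors is at most
$$\sum_{j\in\mathbb Z}\log[\Gamma_j:\Gamma_{j+h}]\le hr,$$
because the sum telescopes on each residue class modulo $h$. There are at most $mr$ covered factors, each contributing at most $\tau(r\ell)^22^{-h}$. Together they contribute at most $\tau\ell^2$. ∎

### 3.4 Spectral Sparsifiers in Polynomial Time

The following procedure removes a constant fraction of the generators.

---

**Algorithm 3.6 (One round).** The input is a weighted list with $m$ entries.

1. Mark every entry *active*, with load $0$. Start with a budget of $k=m/(4\Lambda(m))$.
2. While the budget is positive:
   - Compute the charges $c_s$ of Lemma 3.5 for the active entries.
   - Let $\delta$ be the largest number, at most the remaining budget, such that adding $\delta c_s$ to each active load keeps all loads at most $1$.
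   - Add these amounts, subtract $\delta$ from the budget, and deactivate the entries whose load is $1$.
3. Keep the inactive entries unchanged. Independently for each active entry, delete it with probability $1/2$, and otherwise double its weight.

---

**Lemma 3.7.** *Algorithm 3.6 runs in polynomial time. With probability at least $1-2m\eta-e^{-m/32}$, its output has at most $3m/4$ entries, and its Laplacian $\widetilde L$ satisfies*
$$\pm(\widetilde L-L)\preceq12\sqrt{\Lambda(m)/m}\;L.$$

*Proof.* Every iteration except possibly the last deactivates an entry, so there are at most $m+1$ iterations. Each adds only polynomially many bits to a common denominator of the loads and the budget. This proves the time bound.

The total load is at most $k\Lambda(m)=m/4$. The final active list $S^*$ therefore has at least $3m/4$ entries. By Hoeffding's inequality, at least $m/4$ of them are deleted, except with probability $e^{-m/32}$.

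It remains to bound the error. For each level $j$ occurring in $S^*$, let $S_j^*$ be the entries of $S^*$ at that level. These entries were active in every iteration $a$. Hence $\langle S_j^*\rangle$ is a subgroup of the group whose mixer $M_{j,a}$ was certified in that iteration. Lemma 3.3 gives an $\eta$-mixer $M'_{j,a}\preceq2M_{j,a}$ for $\langle S_j^*\rangle$.

The step sizes $\delta_a$ sum to $k$, so $\overline M_j=\frac1k\sum_a\delta_aM'_{j,a}$ is also an $\eta$-mixer for $\langle S_j^*\rangle$. Mixers are positive semidefinite and every load is at most one. Lemma 3.5 thus gives
$$\sum_j2^j\,\overline M_j\preceq\frac2k\sum_s\Big(\sum_a\delta_ac_{s,a}\Big)w_sL_s\preceq\frac2kL.\tag{4}$$

Now $\widetilde L-L=\sum_{s\in S^*}\xi_sw_sL_s$ for independent uniform signs $\xi_s$, and the mixers do not depend on these signs. Apply Lemma 3.4 to each $S_j^*$ with $a_s=w_s/2^{j+1}$, multiply by $2^{j+1}$, and sum over the at most $m$ levels. With probability at least $1-2m\eta$,
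$$\pm(\widetilde L-L)\preceq2\theta L+\frac2\theta\sum_j2^j\,\overline M_j\preceq\Big(2\theta+\frac4{k\theta}\Big)L,$$
where the last step uses (4). For $\theta=\sqrt{2/k}$, the coefficient is $4\sqrt{2/k}\le12\sqrt{\Lambda(m)/m}$. ∎

*Proof of Theorem 1.2.* We have $\Lambda(m)\le\Lambda_0\log^2(mn)$ for some $\Lambda_0=q^{O(1)}n\ell^2$. Let $C$ be a large absolute constant. Repeat Algorithm 3.6 until the list has at most
$$m_*=C\Lambda_0\,\varepsilon^{-2}\log^2(qn/\varepsilon)$$
entries, and abort if a round retains more than three quarters of its input. There are $O(\log|S|)$ rounds, so the running time is polynomial.

The input sizes of the rounds are distinct integers greater than $m_*\ge Cn$. The failure probabilities in Lemma 3.7 therefore sum to at most $1/n$.

If no round fails, the input sizes decrease geometrically. The errors then sum to at most
$$\sum_{i\ge0}\frac{12\sqrt{\Lambda_0}\,\log\big((4/3)^im_*n\big)}{\sqrt{(4/3)^im_*}}=O\Big(\sqrt{\Lambda_0/m_*}\,\log(m_*n)\Big)=O\Big(\frac{\varepsilon\log C}{\sqrt C}\Big).$$
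This is at most $\varepsilon/2$ for large $C$, so the composition of all rounds is a $(1\pm\varepsilon)$ spectral sparsifier. Substituting the two bounds on $\ell$ from Theorem 1.4 into $m_*$ gives the stated sizes. ∎

**Remark 3.8.** We have not optimized the powers of $q$ or of the logarithms. We leave open whether $O(n/\varepsilon^2)$ generators can be found in polynomial time for every fixed $G$.

## 4 Subgroup Weights Do Not Determine Cuts

We finish by proving Proposition 1.6. The example uses the same group as the lower bound of [HLMPZ26], and it again relies on the ability of that group to express an AND.

*Proof of Proposition 1.6.* Let $\rho,\sigma\in D_3$ be a rotation of order three and a reflection. Write $n=2^d$, index the coordinates by $u\in\mathbb F_2^d$, and identify $\langle\rho\rangle^n$ with $\mathbb F_3^n$. For $y\in\mathbb F_2^d$, let $\sigma_y\in D_3^n$ equal $\sigma$ in the coordinates with $\langle u,y\rangle=1$, and the identity elsewhere. Conjugation by $\sigma_y$ multiplies a vector of $\mathbb F_3^n$ coordinatewise by $\chi_y(u)=(-1)^{\langle u,y\rangle}$.

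Let $a\in\mathbb F_3^n$ be the all-ones vector, and let $s\in\mathbb F_3^n$ be the indicator of the coordinate $u=0$. Our list consists of $a,\sigma_{e_1},\dots,\sigma_{e_d}$, each with weight $\sqrt n$, and $s$ with weight $1$. We delete $s$.

**Subgroups are preserved.** Over $\mathbb F_3$, we have
$$\sum_u\chi_y(u)=2^d\cdot\mathbf 1[y=0],\qquad 2^d\ne0.\tag{5}$$
Since $\chi_y\chi_{y'}=\chi_{y+y'}$, the vectors $\chi_y$ form a basis of $\mathbb F_3^n$. They are the conjugates of $a$ by the elements $\sigma_y$. The heavy entries therefore generate $\Gamma=\{z\sigma_y:z\in\mathbb F_3^n,\ y\in\mathbb F_2^d\}$, which contains $s$.

Any subgroup that misses $s$ must consequently miss an entry of weight $\sqrt n$. Deleting $s$ thus lowers the weight outside any subgroup by at most an $n^{-1/2}$ fraction.

**A cut is not preserved.** Let $W=\{z\sigma_y\in\Gamma:\sum_uz_u=0\}$. Right multiplication by $\sigma_{e_i}$ preserves $W$. Right multiplication by $s$ adds $1$ to $\sum_uz_u$, so it moves every element of $W$ out of $W$. Right multiplication by $a$ replaces $z$ with $z+\chi_y$. By (5), it moves an element out of $W$ only when $y=0$, which holds for a $1/n$ fraction of $W$.

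The cut value is therefore $2|W|(1+n^{-1/2})$ before the deletion and $2|W|n^{-1/2}$ after it. The ratio is $1+\sqrt n$. ∎

**Remark 4.1.** This example also explains why the packing in Algorithm 3.6 is fractional. Suppose coefficients $c_b\ge0$ on the heavy entries satisfy $\sum_bc_bL_b\succeq I-P_\Gamma$. Testing on $\mathbf 1_W$ gives $c_a\ge n/3$. A certificate may thus need to charge $\Omega(n)$ to a single generator, whereas over $\mathbb F_2^n$ unit coefficients on any basis satisfy this inequality.

## References

- **[Bar89]** D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.
- **[BBKP26]** A. Basu, J. Brakensiek, P. K. Kothari, and A. Putterman. Quantum cut sparsifiers. arXiv:2606.09728.
- **[BBP26]** A. Basu, J. Brakensiek, and A. Putterman. Many Hamiltonians are sparsifiable. arXiv:2605.02211.
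- **[Bha97]** R. Bhatia. *Matrix Analysis*. Springer, 1997.
- **[BK96]** A. A. Benczúr and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. STOC 1996.
- **[BKLM26]** A. Basu, P. K. Kothari, Y. P. Liu, and R. Meka. Sparsifying sums of positive semidefinite matrices. SODA 2026. arXiv:2508.08169.
- **[BKMT26]** A. Basu, P. K. Kothari, R. Meka, and S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.
- **[BS92]** L. Babai and Á. Seress. On the diameter of permutation groups. *European J. Combin.* 13, 1992.
- **[BSS09]** J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. STOC 2009.
- **[DS93]** P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.* 21, 1993.
- **[EMST26]** S. Eberhard, E. Maini, L. Sabatini, and G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303.
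- **[FHHP11]** W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. STOC 2011.
- **[FHL80]** M. Furst, J. Hopcroft, and E. Luks. Polynomial-time algorithms for permutation groups. FOCS 1980.
- **[HLMPZ26]** J.-T. Hsieh, D. Z. Lee, S. Mohanty, A. Putterman, and R. Y. Zhang. Sparsifying Cayley graphs on every group. SODA 2026.
- **[Kar17]** N. Karimi. Diameter of a direct power of a finite group. *Comm. Algebra* 45, 2017.
- **[Kou14]** I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA 2014.
- **[KPS24]** S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. SODA 2024.
- **[KPS25]** S. Khanna, A. Putterman, and M. Sudan. Efficient algorithms and new characterizations for CSP sparsification. STOC 2025.
- **[NI92]** H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica* 7, 1992.
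- **[PP86]** M. Pimsner and S. Popa. Entropy and index for subfactors. *Ann. Sci. École Norm. Sup.* 19, 1986.
- **[SS08]** D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. STOC 2008.
- **[Tro15]** J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
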